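# Limits of Algebraic Gramians for Linear Switched Systems with Many Modes: Direct Methods, Projections, and Loss of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced truncation of a linear switched system preserves quadratic stability when the Gramians solve strict linear matrix inequalities. For Gramians defined by matrix equations, this is known only under extra assumptions. In this paper, we show that for systems with many modes the gap is inherent. We consider all methods that compute a mode-independent projection by a bounded number of arithmetic operations, sign tests, radicals, and roots of polynomials of degree at most $d$. First, we construct systems whose stable projections must all be orthogonal, to first order, with respect to one Lyapunov matrix. Second, we deduce a lower bound. For systems of order $n$ with at least $n^3$ modes, and reduced orders $c_0\sqrt n\log n\log d\le r<n$, every such method fails to preserve stability under arbitrary switching on an open set of quadratically stable systems. Finally, a two-mode example shows the loss of stability for the generalized Lyapunov Gramians.

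## 1 Introduction

We study the continuous-time linear switched system (LSS)

$$\dot x(t)=A_{q(t)}x(t)+B_{q(t)}u(t),\qquad y(t)=C_{q(t)}x(t),\qquad x(0)=0,\tag{1}$$

with state $x(t)\in\mathbb R^n$, one input and one output. The piecewise constant signal $q$ selects one of the modes $1,\dots,M$. A global projection of order $r$ is a pair $V,W\in\mathbb R^{n\times r}$ with $W^TV=I_r$. It gives a reduced LSS with output $\hat y$ and matrices

$$\hat A_j=W^TA_jV,\qquad \hat B_j=W^TB_j,\qquad \hat C_j=C_jV.\tag{2}$$

For $M=1$, balanced truncation finds $V$ and $W$ from two Lyapunov equations and one singular value decomposition (SVD). For LSS, Petreczky, Wisniewski and Leth [2] prove stability preservation and an error bound for Gramians that satisfy linear matrix inequalities (LMIs). Since LMIs are expensive, several methods use matrix equations instead: see [3] for averaged Gramians and [4] for an embedding into a time-invariant system. Mode-dependent projections are used in [5], and in piecewise balanced reduction, which accounts for violated LMIs a posteriori (see [6]).

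Our starting point is the work of Pontes Duff, Grundel and Benner [1], extended to descriptor systems in [7]. Their Gramians solve generalized Lyapunov equations. They obtain the guarantees of [2] under an assumption that makes these Gramians satisfy the LMIs, and they ask whether weaker assumptions suffice. The natural candidate is quadratic stability, because this is all that the LMI approach needs.

We prove that quadratic stability does not suffice, and that for many modes a change of equations does not help. If $M\ge n^3$, any method with a bounded number of algebraic steps that always returns a stable projection must find roots of polynomials of degree

$$d\ \ge\ 2^{\,r/(c_0\sqrt n\log n)}.$$

For $M=n^3$, $r\ge\sqrt n\log^3n$ and large $n$, this excludes every fixed combination of linear matrix equations with Riccati equations and SVDs of polynomial size.

The closest lower bounds known to us concern exact solutions: see [8, 9] for Galois-theoretic obstructions in geometry and [10] for the algebraic degree of semidefinite programming. Lower bounds for approximating a prescribed algebraic function appear in [11]. These results do not apply directly to model reduction. The quadratically stable projections form an open set, a method need not compute a Lyapunov matrix, and it may choose the range of $V$ freely. Our main work is to construct one family of systems that defeats all choices of this range at once.

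**Outline.** Section 2 defines the class of methods, and Section 3 states the lower bound. Section 4 constructs the systems behind it. Section 5 gives a small example, and Section 6 concludes. The two main proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $e_i$ for the unit vectors. Logarithms are in base 2. For $K$ of full row rank, $K^+=K^T(KK^T)^{-1}$. Standard facts on semialgebraic sets are taken from [12].

## 2 Algebraic Gramians and direct methods

### 2.1 Generalized Gramians

An LSS is *quadratically stable* if some $X>0$ satisfies $A_j^TX+XA_j<0$ for all $j$. With $D_j=A_j-A_1$, the Gramians of [1] solve

$$\begin{aligned}A_1\mathcal P+\mathcal PA_1^T+\sum_j\big(D_j\mathcal PD_j^T+B_jB_j^T\big)&=0,\\ A_1^T\mathcal Q+\mathcal QA_1+\sum_j\big(D_j^T\mathcal QD_j+C_j^TC_j\big)&=0.\end{aligned}\tag{3}$$

Suppose that, for some $\alpha,\beta>0$,

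$$\|e^{A_1t}\|\le\beta e^{-\alpha t}\quad(t\ge0),\qquad \Big\|\sum_jD_jD_j^T\Big\|<\frac{2\alpha}{\beta^2}.\tag{4}$$

Then $\mathcal P$ and $\mathcal Q$ exist, and their ranges are the reachable and observable spaces [1, Theorems 1 and 3]. The projection is built from their Cholesky factors and one SVD. In exact arithmetic, the number of steps is therefore bounded in terms of $n$ and $M$. We now isolate this property.

### 2.2 Direct methods

The following model combines real versions of the radical and root computation trees of [9].

**Definition 1 (Direct method).** Fix $n$, $M$, $r$ and $d\ge2$. A *direct method of degree $d$* is a finite computation tree whose inputs are the entries of $(A_j,B_j,C_j)_{j=1}^M$. Each inner node does one of the following:

1. It introduces a real constant, or applies $+,-,\times,/$ to earlier values.
2. It takes a positive root, of any fixed order, of a positive earlier value.
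3. It takes the $i$-th smallest real root of a nonzero polynomial of degree at most $d$ whose coefficients are earlier values.
4. It branches on the sign of an earlier value.

Each leaf designates earlier values as the entries of $V,W\in\mathbb R^{n\times r}$. An undefined operation aborts the computation.

There is no restriction on the size of the tree. Linear equations of any size can thus be solved by elimination. The real and imaginary parts of the eigenvalues $\lambda_i$ of a real $\nu\times\nu$ matrix are roots of

$$\prod_{i,l}\Big(z-\frac{\lambda_i+\lambda_l}{2}\Big)\qquad\text{and}\qquad\prod_{i,l}\Big(z-\frac{\lambda_i-\lambda_l}{2\sqrt{-1}}\Big).$$

The coefficients of these polynomials are real polynomials in the matrix entries. Hence eigenvalue decompositions, SVDs and stabilizing solutions of standard algebraic Riccati equations of size $\nu$ need degree $O(\nu^2)$. In particular, the algorithm of [1] is direct. It remains direct after any rescaling or choice of reference mode that is itself computed in this way.

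**Definition 2 (Failure).** A method *fails* on an LSS if it aborts, if $W^TV\ne I_r$, or if some convex combination of $\hat A_1,\dots,\hat A_M$ has a positive real eigenvalue.

In the last case, fast periodic switching makes the reduced LSS unstable.

## 3 A lower bound for stability preservation

Our main result is the following.

**Theorem 1 (Degree lower bound).** *There is an absolute constant $c_0$ with the following property. Let $n,d\ge2$,*

$$c_0\sqrt n\,\log n\,\log d\le r\le n-1\qquad\text{and}\qquad M\ge n^3.\tag{5}$$

*Then every direct method of degree $d$ fails on a nonempty open set of LSS, all of which are quadratically stable, reachable and observable, and satisfy (4).*

*Whenever the method returns $V,W$ with $W^TV=I_r$ for a system in this set, there are a periodic switching signal and a compactly supported input $u\in L_2$ such that $\|y-\hat y\|_{L_2}=\infty$.*

*Proof.* Section 4 gives a family of systems whose stable projections reveal, in a limit, powers of a root of $z^N+z-s$ with $N>d$. The output of a direct method cannot have such a limit. The full argument is in Appendix B. ∎

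**Corollary 1 (Gramians from matrix equations).** *Fix $\gamma\ge1$. Let $n$ be sufficiently large, $M=n^3$ and $\sqrt n\log^3n\le r<n$. Suppose that Gramians are computed by a bounded number of arithmetic operations, sign tests and linear solves, together with eigenvalue decompositions, SVDs and standard Riccati solves of size at most $n^\gamma$. Then balanced truncation to order $r$ fails on a nonempty open set of quadratically stable LSS.*

*Proof.* The resulting method is direct of degree $O(n^{2\gamma})$, so (5) holds for large $n$. ∎

If a reachability Gramian encodes the reachable space, as in [1], then the square-root algorithm places the range of $V$ inside that space. For such methods, much smaller orders are excluded as well.

**Corollary 2 (Small reduced orders).** *Let $r\ge1$, $c_0\sqrt{r+1}\log(r+1)\log d\le r<n$ and $M\ge(r+1)^3$. Consider a direct method of degree $d$ whose matrix $V$ has its range in the reachable space whenever that space has dimension greater than $r$. Then the method fails on some quadratically stable LSS, which need not be minimal.*

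*Proof.* Pad a system of order $r+1$ to order $n$, using $\operatorname{diag}(A_j,-I)$ and appending zeros to $B_j$ and $C_j$. Run the method and keep the first $r+1$ rows of $V$ and $W$. This is a direct method for order $r+1$, so it fails on a reachable system from Theorem 1. For the padded system, the discarded rows of $V$ vanish. Hence $W^TV$ and all $\hat A_j$ agree for the two methods. ∎

For $d$ polynomial in $n$ and $n$ large, the condition on $r$ holds whenever $\log^3n\le r<n$. The next result shows that restrictions on $M$, $r$ and $d$ are all needed.

**Proposition 1 (What direct methods can do).**

1. *If $M=1$ or $r=1$, a direct method that takes no roots always preserves quadratic stability.*
2. *For all $M$ and $r$, a direct method of degree $n^{O(n^2)}$ always preserves quadratic stability.*
3. *If $(M+1)r\le n$, a direct method that takes no roots returns a quadratically stable model on a dense open set of inputs.*

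*Proof.* Take $V=[e_1,\dots,e_r]$. If $X$ is a common Lyapunov matrix and $W=XV(V^TXV)^{-1}$, then $V^TXV$ is a common Lyapunov matrix for (2).

For $M=1$, one finds $X$ from a Lyapunov equation. For $r=1$, the linear system $W^Te_1=1$, $W^TA_je_1<0$ is feasible, and Fourier–Motzkin elimination solves it.

In general, Sylvester's criterion describes the admissible $X$ by inequalities of degree at most $n$ in at most $n^2$ unknowns. The sampling algorithm of [12, Chapter 13] solves such a system with a bounded number of arithmetic operations and sign tests. It expresses a solution rationally in a real root of a polynomial of degree $n^{O(n^2)}$.

Finally, if $(M+1)r\le n$, then $[V,A_1V,\dots,A_MV]$ has full column rank for generic data. One can then solve $W^TV=I_r$ and $W^TA_jV=-I_r$. ∎

Thus, for $r=\lfloor n/2\rfloor$ and $M\ge n^3$, the least sufficient degree lies between $2^{\Omega(\sqrt n/\log n)}$ and $2^{O(n^2\log n)}$. By item 3, failure of every method on an open set requires $M>n/r-1$.

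## 4 Switched systems with rigid stable projections

Throughout this section, assume (5) with $c_0$ large. We construct systems with a common Lyapunov matrix $I+\delta Y$, where $Y$ involves an algebraic quantity that does not appear in the system matrices.

### 4.1 Small LMIs with a solution of high degree

Put

$$J=\max\{3,\lfloor\log d\rfloor+1\},\qquad N=2^J>d,\qquad L=2J-1.$$

Fix $s>0$, and let $\theta>0$ solve $\theta^N+\theta=s$. Let $\mu_1<\dots<\mu_L$ be the distinct numbers among $2^j$ and $N-2^j$, for $0\le j<J$. We extend a vector $z=(z_{\mu_1},\dots,z_{\mu_L})$ by

$$z_0=1,\qquad z_N=s-z_1,\qquad z_{-1}=(z_{N-1}+1)/s.\tag{6}$$

For $z^*=(\theta^{\mu_i})_i$, the extended entries also satisfy $z^*_\mu=\theta^\mu$.

Consider the $2J$ triples

$$(-1,0,1),\qquad(0,2^j,2^{j+1})\quad(0\le j<J),\qquad(N-2^{j+1},N-2^j,N)\quad(0\le j<J-1).$$

For each triple $\tau=(\mu',\mu,\mu'')$, define

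$$F_\tau(z)=\begin{bmatrix}z_{\mu'}&z_\mu\\z_\mu&z_{\mu''}\end{bmatrix}=F_{\tau,0}+\sum_{i=1}^Lz_{\mu_i}F_{\tau,i},\qquad v_\tau=\begin{bmatrix}\theta^{-\mu'/2}\\-\theta^{-\mu''/2}\end{bmatrix}.$$

The matrices $F_{\tau,i}$ have entries in $\mathbb Q(s)$. Since $\mu'+\mu''=2\mu$, we have $F_\tau(z^*)\ge0$ and $F_\tau(z^*)v_\tau=0$. Chains of $2\times2$ blocks are a standard way to represent powers [13]. The chain above has no feasible direction at $z^*$.

**Lemma 1.** *If $w\in\mathbb R^L$ satisfies $\sum_{i=1}^Lw_i\,v_\tau^TF_{\tau,i}v_\tau\ge0$ for every $\tau$, then $w=0$.*

*Proof.* Regard $w_i$ as an increment of $z_{\mu_i}$, and extend it by the linear part of (6). Let $f_\mu$ be the increment of $z_\mu$ divided by $\theta^\mu$. With $\lambda=\theta^N/s\in(0,1)$, this gives

$$f_0=0,\qquad\lambda f_N+(1-\lambda)f_1=0,\qquad f_{-1}=\lambda f_{N-1}.\tag{7}$$

The hypothesis reads $f_{\mu'}-2f_\mu+f_{\mu''}\ge0$ for every triple. Therefore

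$$-f_{-1}\le f_1\le\frac{f_2}{2}\le\frac{f_4}{4}\le\dots\le\frac{f_N}{N}\le\frac{f_N-f_{N/2}}{N/2}\le\dots\le\frac{f_N-f_{N-2}}2\le f_N-f_{N-1}.$$

By (7), $-f_{-1}=\lambda(f_N-f_{N-1})+(1-\lambda)f_1$. Hence all terms of the chain are equal. In particular $f_N=Nf_1$, and (7) gives $f_1=0$. All terms then vanish, so $w=0$. ∎

### 4.2 The Lyapunov matrix

Let $b\ge2$ be the smallest integer dividing neither $r$ nor $n-r$. The number $\operatorname{lcm}(1,\dots,b-1)\ge2^{b-2}$ divides $r(n-r)\le n^2/4$, so $b\le2\log n$. With $k=\lceil\sqrt n\rceil$, write

$$n=b_0+b(k_1+\dots+k_T),\qquad0\le b_0<b,\quad1\le k_t\le k,\quad T\le\sqrt n/b+1.$$

Set $k_0=1$, and $b_t=b$ for $t\ge1$. By listing entries, we identify $x\in\mathbb R^n$ with a tuple of matrices $x_t\in\mathbb R^{b_t\times k_t}$, $t=0,\dots,T$. The block $t=0$ is absent if $b_0=0$.

Let $\mathcal A$ be the algebra of all maps $(x_t)_t\mapsto(H_tx_t)_t$ with $H_t\in\mathbb R^{b_t\times b_t}$. Put

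$$\ell=\dim\mathcal A\le b\sqrt n+2b^2,\qquad m=4J+2\ell.$$

We have $L=O(\log d)$, and (5) implies $\log d\le\sqrt n$. Thus $bk$ and $m$ are $O(\sqrt n\log n)$. We fix $c_0$ so large that (5) implies

$$r\ge Lbk+b+(m+1)(L+2).\tag{8}$$

Define symmetric integer matrices $Y_0,\dots,Y_L\in\mathcal A$ by $Y_0=I$ and

$$\begin{aligned}(Y_1x)_t&=\big(tI+\operatorname{diag}(1,\dots,b_t)\big)x_t,\\(Y_2x)_t&=(t^2I+\mathbf 1\mathbf 1^T)x_t,\\(Y_ix)_t&=t^ix_t\qquad(3\le i\le L),\end{aligned}$$

where $\mathbf 1$ is the vector of ones. Finally, set

$$Y=\sum_{i=1}^L\theta^{\mu_i}Y_i.$$

**Lemma 2.**

1. *No subspace of dimension $r$ is invariant under all $Y_i$.*
2. *Every nontrivial linear combination of $Y_0,\dots,Y_L$ has a kernel of dimension at most $Lbk+b$.*

*Proof.* On a single column of $x_t$, a subspace invariant under $Y_1$ is a coordinate subspace. If it is nonzero and also invariant under $Y_2$, it contains $\mathbf 1$ and equals $\mathbb R^{b_t}$. So $\mathbb R^n$ is a direct sum of irreducible modules of dimension $b$ and at most one of dimension $b_0$. By the Jordan–Hölder theorem, an invariant subspace has dimension congruent to $0$ or $n$ modulo $b$. The choice of $b$ excludes $r$.

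For item 2, let $i$ be the largest index with a nonzero coefficient. For $t\ge1$, the combination acts on each column of $x_t$ by a $b\times b$ matrix polynomial in $t$. This polynomial has degree $i$, and its leading coefficient is a nonzero multiple of $I$. Its determinant therefore has degree $ib\le Lb$. The nullity at $t$ is at most the multiplicity of $t$ as a root of the determinant. Hence the blocks $t\ge1$ contribute at most $Lbk$ to the kernel, and block $0$ contributes at most $b$. ∎

### 4.3 The modes

A *test* is a triple $(S,R,Z)$ of matrices with $S=-S^T$, $R=R^T$ and

$$x^TYSx\le x^TRx\qquad\text{whenever }Zx=0.\tag{9}$$

It is *tight at $x$* if $Zx=0$ and equality holds. Each test will give one mode. We use three types.

**Type I.** Take $S=\pm(e_ie_l^T-e_le_i^T)$ for $i<l$, with $R=\lceil\|Y\|\rceil I$ and $Z=0$.

**Type II.** Let $S$ replace one block $x_t$ by $x_t\omega$ and all other blocks by zero, where $\omega=\pm(e_ie_l^T-e_le_i^T)\in\mathbb R^{k_t\times k_t}$. Take $R=0$ and $Z=0$. Since $S$ is skew-symmetric and commutes with $Y$, these tests are tight at every $x$.

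**Type III.** A *probe* is a pair $\pi=(a,p)$ of $n\times m$ matrices. Their columns are grouped into pairs $a_\tau,p_\tau\in\mathbb R^{n\times2}$, one for each triple $\tau$, followed by $2\ell$ single columns $a_l,p_l$. For $1\le i\le L$, let $F_i=\operatorname{diag}\big((F_{\tau,i})_\tau,\,0_{2\ell\times2\ell}\big)$. Define $Z_\pi$ by

$$Z_\pi x=\big(a^Tx,\ (a^TY_1-F_1p^T)x,\ \dots,\ (a^TY_L-F_Lp^T)x\big).$$

The tests of $\pi$ are

$$\big(p_\tau a_\tau^T-a_\tau p_\tau^T,\ \ p_\tau F_{\tau,0}p_\tau^T,\ \ Z_\pi\big)\qquad\text{and}\qquad\big(\pm(p_la_l^T-a_lp_l^T),\ \ 0,\ \ Z_\pi\big).$$

To check (9), let $Z_\pi x=0$. For a pair of columns, $Sx=-a_\tau p_\tau^Tx$, and so

$$x^TRx-x^TYSx=(p_\tau^Tx)^TF_\tau(z^*)(p_\tau^Tx)\ge0.\tag{10}$$

For a single column, both sides of (9) vanish.

We take all tests of types I and II, together with the tests of $n^2$ rational probes chosen in Appendix A. All entries lie in $\mathbb Q(s)$. Since $L\ge5$, (8) gives $m\le n/7$. There are thus at most $2n^2+2mn^2\le n^3$ tests, and we repeat some of them to obtain exactly $M$.

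For fixed matrices $G_j$, a positive integer $\kappa$ and $\delta>0$, define

$$\tilde A_j(\delta)=S_j-Z_j^TZ_j-\delta R_j-\kappa\delta^2I+\delta^3G_j,\qquad A_j(\delta)=\delta^3\tilde A_j(\delta).\tag{11}$$

The outer factor $\delta^3$ serves only to ensure (4). The $G_j$ will make the data generic.

**Lemma 3.** *For sufficiently large $\kappa$, any fixed $G_j$ and all sufficiently small $\delta$, the matrices $A_j(\delta)$ are quadratically stable and satisfy (4). For each such $\delta$, both properties persist under small perturbations of the matrices.*

*Proof.* Let $X=I+\delta Y$, so that $\frac12I<X<2I$ for small $\delta$. Split $x$ along $\ker Z_j$ and its orthogonal complement. Then (9) gives $x^T(YS_j-R_j)x\le c_1|x|\,|Z_jx|$ for all $x$ and some constant $c_1$. Expanding (11), we obtain

$$x^TX\tilde A_jx\le-|Z_jx|^2+c_2\delta|x|\,|Z_jx|+\big(c_2-\kappa/2+O(\delta)\big)\delta^2|x|^2,$$

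where $c_2$ is independent of $\kappa$, $\delta$ and $G_j$. The first two terms sum to at most $c_2^2\delta^2|x|^2/4$. For large $\kappa$ and small $\delta$, the right side is therefore at most $-\delta^2|x|^2$. Hence

$$A_j^TX+XA_j<-\delta^5X.$$

This gives the first part of (4) with $\alpha=\delta^5/2$ and $\beta=2$. The second part follows from $\|\sum_jD_jD_j^T\|=O(\delta^6)$. Both inequalities are strict, so they persist under perturbation. ∎

We fix such a $\kappa$ from now on.

### 4.4 Rigidity of stable projections

**Theorem 2 (Rigidity).** *Under (5), the $n^2$ rational probes can be chosen so that the following holds for any fixed $G_j$. Let $\delta\to0^+$ along a sequence, and let $W_\delta^TV_\delta=I_r$. Suppose that no convex combination of the matrices $W_\delta^TA_j(\delta)V_\delta$ has a positive real eigenvalue. If the orthogonal projectors $\Pi_\delta$ onto the range of $V_\delta$ converge to $\Pi$, then*

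$$\frac{W_\delta V_\delta^T-\Pi_\delta}{\delta}\longrightarrow(I-\Pi)Y\Pi.\tag{12}$$

*Proof.* See Appendix A. ∎

The right side of (12) is the first-order term of the projection that is orthogonal with respect to $I+\delta Y$. So, once the range of $V$ is chosen, stability leaves no freedom at first order.

## 5 An example with two modes

Theorem 1 uses many modes in order to cover every direct method. For the particular Gramians (3), two modes are enough. Let $0<\varepsilon<1$ and $\gamma=\varepsilon/(1+\varepsilon)^2<1/4$, and take

$$A_1=-\frac\gamma2I_2,\qquad A_2=A_1+\gamma\begin{bmatrix}1&1\\-1&-1\end{bmatrix},\qquad B_1=B_2=\begin{bmatrix}1\\\varepsilon\end{bmatrix},\qquad C_1=C_2=\begin{bmatrix}1&-\varepsilon\end{bmatrix}.$$

Since $D_2$ is nilpotent, $A_2$ is Hurwitz. Any Lyapunov matrix of $A_2$ also works for $A_1$, so the system is quadratically stable. Condition (4) reads $4\gamma^2<\gamma$, which holds. Substitution in (3) gives

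$$\mathcal P=\mathcal Q=\frac{2(1+\varepsilon)}{\gamma}\operatorname{diag}(1,\varepsilon).$$

The system is therefore balanced, and the ratio of its singular values is $\varepsilon$. Truncating the second state gives $\hat A_2=\gamma/2>0$, however small this ratio is.

## 6 Conclusion

For $M\ge n^3$ and reduced orders in the range (5), no direct method of degree $d$ preserves stability for all quadratically stable LSS. In this range, every algebraic Gramian computed by such a method needs a hypothesis beyond quadratic stability, as in [1].

The result concerns global projections and arbitrary switching, and the systems we construct are lightly damped. It does not cover iterations whose length grows with the conditioning of the data, transcendental operations, or reduced models that are not of the form (2). We leave open whether it holds for a bounded number of modes when $r$ is close to $n$. For unrestricted direct methods, the orders $r\ge2$ below the range (5) also remain open.

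## Appendix A: Proof of Theorem 2

The proof uses four propositions. The first is known: item 1 is the argument of Flanders [14], and item 2 is a result on locally linearly dependent operators [15].

**Proposition 2.**

1. *If $x$ has maximal rank in a linear space of real matrices, then every $\zeta$ in that space maps $\ker x$ into the range of $x$.*
2. *If every nontrivial combination of the linear maps $K_0,\dots,K_L$ has rank greater than $L$, then $K_0w,\dots,K_Lw$ are independent for some vector $w$.*

*Proof.* If item 1 failed, $x+\epsilon\zeta$ would have larger rank than $x$ for small $\epsilon\ne0$.

For item 2, choose $w$ so that $[K_0w,\dots,K_Lw]$ has maximal rank. Suppose that $\lambda\ne0$ lies in its kernel. By item 1, the range of $\sum_i\lambda_iK_i$ lies in the span of the $K_iw$. This span has dimension at most $L$, a contradiction. ∎

A *defect* is a pair $(\Pi,\Delta)$, where $\Pi$ is an orthogonal projector of rank $r$ and $0\ne\Delta=(I-\Pi)\Delta\Pi$. It represents a possible violation of (12). We write $\mathcal V$ for the range of $\Pi$.

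Let $v\in\mathbb R^m$ consist of the vectors $v_\tau$ followed by $2\ell$ ones. For a probe $\pi=(a,p)$, put

$$\Phi_\pi x=(p^Tx,\ Z_\pi x)\in\mathbb R^{m(L+2)}.$$

By (10), all tests of $\pi$ are tight at every $x$ with $\Phi_\pi x=(v,0)$.

We say that $\pi$ *detects* the defect if $\Phi_\pi\Pi$ has full row rank and some $x\in\mathcal V$ with $\Phi_\pi x=(v,0)$ has the following property:

> No $\eta\in\Delta x+\mathcal V$ satisfies $\eta^TSx\le0$ for all tests of type II and all tests of $\pi$.

Fix a defect. For $x\in\mathcal V$, let $\mathcal U_x=\mathcal Ax+\mathcal A\Delta x$, and let $\rho\le2\ell$ be the largest dimension of these spaces. Let $a_*$ be the matrix formed by the $2\ell$ single columns of $a$. Consider the following conditions on $(x,\pi)$:

- **(C1)** The columns of $[\Pi p,\Pi Y_0a,\dots,\Pi Y_La]$ are independent. Equivalently, $\Phi_\pi\Pi$ has full row rank.
- **(C2)** We have $\Delta x\ne0$, the vectors $Y_0x,\dots,Y_Lx$ are independent, and each $x_t$ has maximal rank in $\{\zeta_t:\zeta\in\mathcal V\}$.
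- **(C3)** We have $\dim(a_*^T\mathcal U_x)\ge\rho-L-1$.

These are lower bounds on ranks of matrices that depend polynomially on $(x,\pi)$. Hence they are Zariski-open conditions.

**Proposition 3.** *If $x\in\mathcal V$, $\Phi_\pi x=(v,0)$ and (C1)–(C3) hold, then $\pi$ detects the defect.*

*Proof.* Suppose that $\eta=\Delta x+\zeta$, with $\zeta\in\mathcal V$, satisfies all the inequalities.

The tests of type II give $\operatorname{tr}(\eta_t^Tx_t\omega)=0$ for every skew-symmetric $\omega$. Thus $x_t^T\eta_t$ is symmetric. Let $P_t$ be the orthogonal projector onto the orthogonal complement of the range of $x_t$, and let $w\in\ker x_t$. Then $x_t^T\eta_tw=\eta_t^Tx_tw=0$. Moreover, $P_t\zeta_tw=0$ by Proposition 2(1). It follows that

$$\eta_tw=P_t\eta_tw=P_t(\Delta x)_tw.$$

So $\eta_t-P_t(\Delta x)_t$ vanishes on $\ker x_t$, and it equals $H_tx_t$ for some $H_t$. This proves $\eta\in\mathcal U_x$.

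Since $p_l^Tx=1$ and $a_l^Tx=0$, the single-column tests give $a_*^T\eta=0$. By (C3), the kernel of $a_*^T$ on $\mathcal U_x$ has dimension at most $L+1$. It contains the independent vectors $Y_0x,\dots,Y_Lx$, because $Z_\pi x=0$. Therefore $\eta=\sum_{i=0}^Lw_iY_ix$ for some scalars $w_i$.

For the test belonging to $\tau$, we have $Sx=-a_\tau v_\tau$. Its inequality becomes

$$\sum_{i=1}^Lw_i\,v_\tau^TF_{\tau,i}v_\tau\ge0.$$

Lemma 1 now gives $\eta=w_0x\in\mathcal V$. Hence $\Delta x\in\mathcal V\cap\mathcal V^\perp=\{0\}$, which contradicts (C2). ∎

**Proposition 4.** *Every defect is detected by all probes in a nonempty Zariski-open set.*

*Proof.* By Lemma 2(2) and (8), every nontrivial combination of the $Y_i$ has rank greater than $L$ on $\mathcal V$. By Proposition 2(2), the vectors $Y_ix$ are thus independent for some $x\in\mathcal V$. The other requirements in (C2) also hold on nonempty Zariski-open subsets of $\mathcal V$, as does $\dim\mathcal U_x=\rho$. Choose $x^0$ satisfying all of them, and put

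$$\mathcal H=\operatorname{span}(Y_0x^0,\dots,Y_Lx^0)^\perp.$$

The probes with $\Phi_\pi x^0=(v,0)$ form a nonempty affine space $\mathcal X$. Its directions are the pairs $(a,p)$ for which the columns of $a$ lie in $\mathcal H$ and the columns of $p$ are orthogonal to $x^0$.

*Condition (C3) holds somewhere on $\mathcal X$.* The columns of $a_*$ range freely over $\mathcal H$. Choose them to span $\mathcal H\cap\mathcal U_{x^0}$, which has dimension $\rho-L-1\le2\ell$.

*Condition (C1) holds somewhere on $\mathcal X$.* The matrix in (C1) is linear in $\pi$. So it suffices to find a direction of $\mathcal X$ that satisfies (C1), and then move far along it.

We choose the columns of $a$ in $\mathcal H$ one at a time. At each step, let $\Pi'$ be the orthogonal projector onto the orthogonal complement, within $\mathcal V$, of the images of the earlier columns under $\Pi Y_0,\dots,\Pi Y_L$. On $\mathcal H$, every nontrivial combination of the maps $\Pi'Y_i$ has rank at least

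$$r-(m-1)(L+1)-(Lbk+b)-(L+1)>L.$$

Proposition 2(2) supplies a next column whose $L+1$ images extend the independent family.

The resulting $m(L+1)$ vectors lie in $\mathcal V\cap(x^0)^\perp$. This space has dimension $r-1\ge m(L+2)$. We choose the columns of $p$ in it so that the whole family remains independent.

Both conditions are Zariski-open on $\mathcal X$, so some $\pi^0\in\mathcal X$ satisfies both. For probes satisfying (C1), define

$$x(\pi)=x^0+(\Phi_\pi\Pi)^+\big((v,0)-\Phi_\pi x^0\big)\in\mathcal V.$$

This is a rational function of $\pi$, with $\Phi_\pi x(\pi)=(v,0)$ and $x(\pi^0)=x^0$. Hence $(x(\pi),\pi)$ satisfies (C1)–(C3) on a Zariski-open set containing $\pi^0$. Proposition 3 completes the proof. ∎

The next step is a dimension count of the kind used for correct test sequences in [16].

**Proposition 5.** *There are $n^2$ rational probes such that every defect is detected by at least one of them.*

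*Proof.* The defects form a semialgebraic set of dimension $2r(n-r)<n^2$, and detection is a semialgebraic condition. Consider all tuples consisting of a defect and $n^2$ probes, none of which detects it. By Proposition 4, they form a set of dimension at most

$$2r(n-r)+n^2(2nm-1)<n^2\cdot2nm.$$

Its projection to the space of $n^2$ probes is therefore nowhere dense, and misses some rational point. ∎

We use these probes in (11).

*Proof of Theorem 2.* We omit the index $\delta$ on $V$ and $W$. Put $\Gamma_\delta=WV^T-\Pi_\delta$. Since $WV^T\Pi_\delta=WV^T$ and $\Pi_\delta WV^T=\Pi_\delta$, we have

$$\Gamma_\delta=(I-\Pi_\delta)\Gamma_\delta\Pi_\delta.\tag{13}$$

*Step 1: a separating vector.* Let $x=V\hat x\ne0$. The vector $\hat x$ does not lie in the cone generated by the vectors $W^T\tilde A_jx$. Otherwise it would be an eigenvector, with positive eigenvalue, of a convex combination of the reduced matrices. By Farkas' lemma, some $g$ in the range of $W$ satisfies

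$$g^Tx=|x|^2\qquad\text{and}\qquad g^T\tilde A_jx\le0\quad\text{for all }j.$$

Write $g=x+\delta\xi$, so that $\xi\perp x$. Expanding (11) and dividing by $\delta$ gives

$$\xi^TS_jx\le x^TR_jx+c_3\delta|x|\big(|x|+|\xi|\big)\qquad\text{whenever }Z_jx=0.\tag{14}$$

Here $c_3$ is independent of $x$, $V$, $W$ and $\delta\le1$. In addition, $WV^Tg=g$ gives

$$(I-\Pi_\delta)\xi=\delta^{-1}\Gamma_\delta x+\Gamma_\delta\xi.\tag{15}$$

*Step 2: boundedness.* Since $\xi\perp x$, Lagrange's identity gives $\sum_{i<l}(\xi_ix_l-\xi_lx_i)^2=|\xi|^2|x|^2$, where the indices refer to scalar coordinates. Applying (14) to the tests of type I, we obtain

$$|\xi|\le n\lceil\|Y\|\rceil\,|x|+nc_3\delta\big(|x|+|\xi|\big).$$

So $|\xi|\le c_4|x|$ for small $\delta$, with $c_4$ uniform. By (13) and (15), $\|\Gamma_\delta\|\le c_4\delta(1+\|\Gamma_\delta\|)$. Hence $\Gamma_\delta/\delta$ is bounded.

*Step 3: the limit.* Let $\Gamma$ be a subsequential limit of $\Gamma_\delta/\delta$, and suppose that $\Delta=\Gamma-(I-\Pi)Y\Pi\ne0$. By (13), $(\Pi,\Delta)$ is a defect. One of our probes $\pi$ detects it, at some point $x$.

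For small $\delta$, the matrix $\Phi_\pi\Pi_\delta$ has full row rank. The points

$$x_\delta=\Pi_\delta x+(\Phi_\pi\Pi_\delta)^+\big((v,0)-\Phi_\pi\Pi_\delta x\big)$$

lie in the range of $V_\delta$, converge to $x$, and satisfy $Z_\pi x_\delta=0$. By Step 2, the corresponding vectors $\xi_\delta$ converge along a subsequence to some $\xi$.

Passing to the limit in (15) gives $(I-\Pi)\xi=\Gamma x$. The tests of type II and the tests of $\pi$ are tight at $x$. For these tests, (14) gives

$$\xi^TSx\le x^TRx=x^TYSx.$$

Thus $\eta=\xi-Yx$ lies in $\Delta x+\mathcal V$ and satisfies $\eta^TSx\le0$ for all of them. This contradicts detection. Every subsequential limit therefore equals $(I-\Pi)Y\Pi$. ∎

## Appendix B: Proof of Theorem 1

Fix a direct method of degree $d$, and let $\mathbb F_0\subset\mathbb R$ be the field generated by its finitely many constants. Choose $s>0$ transcendental over $\mathbb F_0$, and carry out the construction of Section 4. Then choose all entries of all $G_j$, $B_j$ and $C_j$ algebraically independent over $\mathbb F_0(s)$. We denote the system $(A_j(\delta),B_j,C_j)_j$ by $\Sigma_\delta$.

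Let $\mathbb F$ be the field generated over $\mathbb F_0$ by the entries of the $G_j$, $B_j$ and $C_j$. Then $s$ is transcendental over $\mathbb F$. Let $\mathbb K$ be the smallest subfield of $\mathbb R$ that contains $\mathbb F(s)$ and is closed under operations 2 and 3 of Definition 1.

**Proposition 6.** *The numbers $1,\theta,\dots,\theta^{N-1}$ are linearly independent over $\mathbb K$.*

*Proof.* We use a theorem of Hilbert [17, Section 4.4]. In characteristic zero, let $f\in\mathbb F[z]$ have degree $N$. If $f'$ has $N-1$ distinct zeros at which $f$ takes distinct values, then $f(z)-s$ has Galois group $\mathfrak S_N$ over $\mathbb F(s)$. This applies to $f=z^N+z$, since the zeros of $f'$ are simple and $f(z)=(1-1/N)z$ at each of them.

Every finite subset of $\mathbb K$ lies in the last field of a finite tower over $\mathbb F(s)$. Each step of the tower is the splitting field of a binomial or of a polynomial of degree at most $d$. Its Galois group is therefore solvable or has order at most $d!<N!/2$.

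Let $\mathcal G_i$ be the Galois group of $f-s$ over the $i$-th field. Then $\mathcal G_{i+1}$ is normal in $\mathcal G_i$, and $\mathcal G_i/\mathcal G_{i+1}$ is a quotient of the group of that step. Suppose that $\mathcal G_i$ contains the alternating group $\mathfrak A_N$. Since $N\ge8$, the group $\mathcal G_{i+1}$ is trivial or contains $\mathfrak A_N$. It cannot be trivial, because $\mathcal G_i$ is not solvable and has order at least $N!/2$.

By induction, $f-s$ is irreducible over every such tower. Hence it is irreducible over $\mathbb K$. ∎

**Proposition 7.** *On the inputs $\Sigma_\delta$, the method follows the same path for all sufficiently small $\delta>0$. Every value that it computes is a convergent Puiseux series in $\delta$ with coefficients in $\mathbb K$.*

*Proof.* We argue by induction along the tree. The inputs are polynomials in $\delta$ over $\mathbb K$. All computed values are semialgebraic functions of $\delta$, so they have convergent Puiseux expansions at $0^+$. Their signs, and whether the next operation is defined, are constant for small $\delta$.

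Arithmetic operations keep the coefficients in $\mathbb K$. So do radicals, by the binomial series.

Now let $z=\sum_i\gamma_i\delta^{\nu_i}$, with increasing exponents, be a root of a nonzero polynomial $\varphi$ of degree at most $d$ whose coefficients are Puiseux series over $\mathbb K$. Suppose that $\gamma_l\in\mathbb K$ for all $l<i$. Consider the nonzero polynomial

$$w\longmapsto\varphi\Big(\sum_{l<i}\gamma_l\delta^{\nu_l}+\delta^{\nu_i}w\Big).$$

Divide it by the lowest power of $\delta$ in its coefficients, and let $\delta\to0$. The result is a nonzero polynomial over $\mathbb K$, of degree at most $d$, with the real root $\gamma_i$. Thus $\gamma_i\in\mathbb K$. ∎

*Proof of Theorem 1.* The argument has three steps.

*Step 1: failure on one system.* Suppose that the method does not fail on $\Sigma_\delta$ for any sufficiently small rational $\delta>0$. By Proposition 7, the entries of

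$$\Pi_\delta=V(V^TV)^{-1}V^T\qquad\text{and}\qquad\delta^{-1}(WV^T-\Pi_\delta)$$

are Puiseux series over $\mathbb K$. Since $\Pi_\delta$ is bounded, it converges to an orthogonal projector $\Pi$ of rank $r$ with entries in $\mathbb K$. By Theorem 2, the second matrix also converges. Its limit $\Gamma$ has entries in $\mathbb K$ and satisfies

$$\Gamma=\sum_{i=1}^L\theta^{\mu_i}(I-\Pi)Y_i\Pi.$$

The $\mu_i$ are distinct elements of $\{1,\dots,N-1\}$. Proposition 6 therefore gives $(I-\Pi)Y_i\Pi=0$ for all $i$, which contradicts Lemma 2(1). So the method fails on $\Sigma_\delta$ for arbitrarily small rational $\delta$. Fix such a $\delta$ for which Lemma 3 applies.

*Step 2: failure on an open set.* By quantifier elimination, the set of inputs on which the method fails is described by sign conditions on finitely many nonzero polynomials over $\mathbb F_0$. The entries of $\Sigma_\delta$ are algebraically independent over $\mathbb F_0$, so none of these polynomials vanishes there. Hence the method fails on a neighborhood of $\Sigma_\delta$.

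Since $M\ge n$, the generic vectors $B_j$ span $\mathbb R^n$, and so do the $C_j^T$. This implies reachability and observability [1, Theorem 2]. After shrinking the neighborhood, both spanning properties and the conclusions of Lemma 3 hold throughout it.

*Step 3: infinite output error.* Take a system in this neighborhood for which the method returns $V,W$ with $W^TV=I_r$. By failure and continuity, there are weights $\lambda_j>0$ with sum one such that $\bar A=\sum_j\lambda_j\hat A_j$ has an eigenvalue with positive real part.

Let $q$ have period $h$ and spend time $\lambda_jh$ in mode $j$. The reduced transition matrix over one period is $\Psi=I+h\bar A+O(h^2)$. For small $h$, its spectral radius exceeds one. So $(\Psi^i\hat x)_{i\ge0}$ is unbounded for some real $\hat x$.

The reachability and observability Gramians of the reduced system over one period are

$$h\sum_j\lambda_j\hat B_j\hat B_j^T+O(h^2)\qquad\text{and}\qquad h\sum_j\lambda_j\hat C_j^T\hat C_j+O(h^2).$$

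Both are positive definite for small $h$, because the $\hat B_j$ span $\mathbb R^r$ and so do the $\hat C_j^T$. An input supported in the first period thus steers the reduced state to $\hat x$. The energy of $\hat y$ in the subsequent periods is at least a fixed positive multiple of $|\Psi^i\hat x|^2$, for $i=0,1,\dots$. Hence $\hat y\notin L_2$, whereas $y\in L_2$ by quadratic stability. ∎
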